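# The margin-sparsity trade-off of the set covering machine is a parallel sum

Claude

*Autonomous unpublished manuscript*

**Abstract** A conjunction of data-dependent balls is described by its centers and its radii. Existing risk bounds pay for a radius in one of two ways: about $L=\log_2 m$ bits to name a *border point* among the $m$ training examples, or $l$ bits to write the radius to the precision of its *margin*. We show that the true price is smaller than both. For $l\le L$ it is at most the *parallel sum* $(1/l+1/L)^{-1}$, and $e$ training errors reduce $L$ to $\log_2(m/(e+1))$. The resulting risk bound holds in every metric space, uniformly over all conjunctions. Its leading constant is optimal whenever $L/l$ is an integer, and otherwise cannot be lowered by more than $L/15$ per ball. The main tool is a new bound in combinatorial geometry: $m$ points in a $k$-dimensional grid of side $m^{\alpha}\le m$ have at most $m^{k\alpha/(1+\alpha)}$ maximal empty orthants, up to logarithmic factors.

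**Keywords** Set covering machine · Sample compression · Margin-sparsity trade-off · Maximal empty orthants · Entropy

## 1 Introduction

A sample compression bound (Littlestone and Warmuth 1986; Floyd and Warmuth 1995) charges a classifier for the information needed to rebuild it from the training set. For the set covering machine (SCM) of Marchand and Shawe-Taylor (2002), this information consists of $k$ ball centers, each costing about $L=\log_2m$ bits, and $k$ radii.

Laviolette, Marchand, Shah and Shanian (2010) compared two descriptions of a radius. One names a training example on the border of the ball, which costs another $L$ bits. The other exploits an interval of equally good radii of width $\gamma$ inside a range $[0,R_0]$, and costs $l\approx\log_2(R_0/\gamma)$ bits through either a dyadic code or a PAC-Bayes posterior. Their bounds thus fix a rate at which margins can be exchanged for balls. Shah et al. (2012) used the same descriptions for decision stumps. This rate, however, is a property of the chosen codes. We ask: *what is the true exchange rate between margin and sparsity?*

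We show that the two costs combine like resistances in parallel. For $l\in[0,\infty]$ and $L\ge0$, let

$$c(l,L)\overset{\text{def}}{=}\frac{l'L}{l'+L}\quad\text{with } l'=\min\{l,L\},$$

and $c(l,L)=0$ if $l'=0$. This function is nondecreasing and 1-Lipschitz in each argument. We prove that a radius costs at most $c(l,L)$, up to lower-order terms. For instance, consider $k$ balls with margins $m^{-1/2}$ and no training errors, where $k$ is a fixed multiple of 3. The best bound of Laviolette et al. is $\frac32k\ln m/m$ to first order. The true worst-case risk is $\frac43k\ln m/m$.

The first step is combinatorial. With the centers fixed, a conjunction is an orthant in a $k$-dimensional grid. It is known that $m$ points have $O(m^{\lfloor k/2\rfloor})$ maximal empty orthants, and that this is tight (Boissonnat et al. 1998; Bayer et al. 1998; Kaplan et al. 2008). Klamroth et al. (2015) discuss the role of this number in multi-objective optimization. In a grid of side $N$ there is also the trivial bound $N^{k-1}$. For $N=\sqrt m$, these give the exponent $(k-1)/2$ at best. We obtain $k/3$. To our knowledge, no bound of this kind was known.

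The second step turns the count into a risk bound without losing a constant factor, and the third is a matching construction. General compression bounds cannot supply these results. They are already tight in order for arbitrary schemes (Hanneke and Kontorovich 2019). The sharper bounds for stable schemes (Bousquet et al. 2020; Hanneke and Kontorovich 2021; Campi and Garatti 2023) concern the output of a stable rule, whereas bound minimization uses a guarantee for every candidate classifier.

### 1.1 Organization

Section 2 proves the counting bound. Section 3 recalls the SCM, and Sect. 4 derives the risk bounds. Section 5 proves the lower bound. Section 6 compares the trade-offs and discusses their scope, and Sect. 7 concludes. Throughout, $\log$ and entropy are in base 2, and all events considered are assumed measurable.

## 2 A generic bound on the number of maximal empty conjunctions

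A *chain* is a nonempty family of subsets of a set $\mathcal X$ that is totally ordered by inclusion and closed under nonempty unions. Fix chains $\Gamma_1,\dots,\Gamma_k$ and a finite set $P\subseteq\mathcal X$.

A tuple $\mathbf B\in\prod_j\Gamma_j$ is *empty* if $P\cap\bigcap_jB_j=\emptyset$. It is *maximal empty* if, in addition, no $B_j$ can be enlarged in $\Gamma_j$ with the tuple remaining empty. Every empty tuple can be enlarged, one coordinate at a time, to a maximal empty one. Define

$$\Delta(k,L)\overset{\text{def}}{=}\min\Big\{k(k-1)\log(L+1),\ 4k\sqrt{L\log(2k(L+1))}\Big\}.$$

**Theorem 1** *Let $L\in\mathbb N$ and $l_1,\dots,l_k\in\mathbb N\cup\{\infty\}$. If $|P|<2^L$, and $|\Gamma_j|\le2^{l_j}$ whenever $l_j$ is finite, then the logarithm of the number of maximal empty tuples is at most*

$$\sum_{j=1}^kc(l_j,L)+\Delta(k,L).$$

### 2.1 An entropy inequality

For random bits indexed by a finite set $E$, and for $Y\subseteq E$, let $H(Y)$ denote the joint entropy of the bits in $Y$.

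**Lemma 1** *Let $E$ be partitioned into blocks $O_1,\dots,O_k$ of sizes $l_1,\dots,l_k$, and let $L>0$. Suppose that for each $i$ there is $W_i\subseteq E\setminus O_i$ with $H(O_i\mid W_i)=0$ and $H(W_i)\le L$. Then*

$$H(E)\le\sum_{i=1}^k\frac{l_iL}{l_i+L}.$$

For $l_i=1$ and $|W_i|\le L$, this is the rate bound for locally recoverable codes (Gopalan et al. 2012). The difficulty here is that $W_i$ may contain small parts of many blocks. We handle this with the decomposition that underlies the lexicographically optimal base of a polymatroid (Fujishige 1980).

*Proof* Let $U_0=\emptyset$. While $U_{t-1}\ne E$, choose a nonempty $E_t\subseteq E\setminus U_{t-1}$ that minimizes

$$\theta_t=\frac{H(E_t\mid U_{t-1})}{|E_t|}\in[0,1],$$

and put $U_t=U_{t-1}\cup E_t$. Since $E_t\cup E_{t+1}$ was a candidate at step $t$, the chain rule gives $\theta_t\le\theta_{t+1}$. It also gives $H(E)=\sum_u\theta_u|E_u|$. Since conditioning reduces entropy, for every $Y\subseteq E$ and every $t$ we have

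$$H(Y\mid U_{t-1})\ge\sum_{u\ge t}H(Y\cap E_u\mid U_{u-1})\ge\sum_{u\ge t}\theta_u|Y\cap E_u|.\tag{1}$$

Fix $i$ with $l_i>0$. Take $Y=W_i\cup O_i$, and write $n_u=|Y\cap E_u|$ and $o_u=|O_i\cap E_u|$. The left side of (1) equals $H(W_i\mid U_{t-1})$. This is at most $L$, and also at most $\sum_{u\ge t}(n_u-o_u)$. Hence

$$\sum_u\theta_un_u\le L,\qquad\qquad\sum_{u\ge t}o_u\le\sum_{u\ge t}(1-\theta_u)n_u\quad\forall t.\tag{2}$$

Let $v$ be the number of indices with $\theta_u<1$. Taking $t=v+1$ shows that $o_u=0$ for $u>v$.

Put $\omega_0=0$ and $\omega_u=\theta_u/(1-\theta_u)$ for $1\le u\le v$. Multiply the second inequality of (2) by $\omega_t-\omega_{t-1}\ge0$ and sum over $t\le v$. This gives

$$\sum_{u\le v}\omega_uo_u\le\sum_{u\le v}\theta_un_u\le L.$$

The function $\omega\mapsto\omega/(1+\omega)$ is concave and increasing, and $\sum_{u\le v}o_u=l_i$. By Jensen's inequality,

$$\sum_u\theta_uo_u\le l_i\,\frac{L/l_i}{1+L/l_i}=\frac{l_iL}{l_i+L}.$$

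The left sides add up over $i$ to $H(E)$. □

### 2.2 Proof of Theorem 1

Each coordinate of a maximal tuple is blocked by a point of $P$ and can be deduced from the other coordinates. This idea comes from the satisfiability coding lemma of Paturi et al. (1999). We show that the digits needed for the deduction carry at most $L$ bits of entropy.

The case $L=0$ is trivial, so let $L\ge1$. Replace each $l_j$ by $\min\{l_j,L\}$.

*Step 1: witnesses.* For $x\in P$, let $\Gamma_j(x)$ be the largest member of $\Gamma_j$ that omits $x$, if some member omits it. For a dummy symbol $\bot$, let $\Gamma_j(\bot)$ be the largest member of $\Gamma_j$. There are at most $2^{l_j}$ distinct sets of these forms. List them as $V_j(0)\subset V_j(1)\subset\cdots$, and call $a$ the *rank* of $V_j(a)$.

Let $\mathbf B$ be maximal empty and put $P_i=P\cap\bigcap_{j\ne i}B_j$. Then $B_i$ is the largest member of $\Gamma_i$ disjoint from $P_i$. Hence $B_i=\Gamma_i(w_i)$ for some *witness* $w_i$, where $w_i\in P_i$ if $P_i\ne\emptyset$ and $w_i=\bot$ otherwise. Fix a choice of witnesses for each tuple.

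We encode $\mathbf B$ by $k$ blocks of bits. Block $j$ is the rank of $B_j$ written with $l_j$ bits, most significant first. Let $B_j^{[t]}\subseteq B_j$ be the set whose rank is obtained by zeroing all but the first $t$ bits. For $j\neq i$ and $w_i\ne\bot$, let $t_{ij}$ be the least $t$ with $w_i\in B_j^{[t]}$. In all other cases, let $t_{ij}=0$. We use two facts.

(a) *The pair $(w_i,t_{ij})$ determines the first $t_{ij}$ bits of block $j$.* Indeed, if $t=t_{ij}\ge1$, then $w_i\in B_j^{[t]}\setminus B_j^{[t-1]}$. The ranks of these two sets are therefore consecutive multiples of $2^{l_j-t}$. So the rank of $B_j^{[t]}$ is the least multiple $a$ of $2^{l_j-t}$ with $w_i\in V_j(a)$.

(b) *If $t'_j\ge t_{ij}$ for all $j\ne i$, then the sets $B_j^{[t'_j]}$, $j\ne i$, determine $B_i$.* Indeed, $P\cap\bigcap_{j\ne i}B_j^{[t'_j]}$ is a subset of $P_i$, and it contains $w_i$ unless $P_i$ is empty. So $B_i$ is the largest member of $\Gamma_i$ disjoint from it.

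*Step 2: regular classes.* Call a class of maximal empty tuples *regular* if there are numbers $t'_{ij}\le l_j$ such that, throughout the class, $t'_{ij}\ge t_{ij}$ and the first $t'_{ij}$ bits of block $j$ are a function of $w_i$.

Draw a tuple uniformly from a regular class, and let $W_i$ consist of the first $t'_{ij}$ bits of each block $j\ne i$. A witness takes at most $2^L$ values, so $H(W_i)\le L$. By (b), $W_i$ determines block $i$. Lemma 1 shows that the class has at most $2^{\sum_jc(l_j,L)}$ members.

*Step 3: the number of classes.* By (a), the tuples with a given matrix $(t_{ij})$ form a regular class. There are at most $(L+1)^{k(k-1)}$ matrices, which gives the first term of $\Delta$.

For the second term, let $\chi=\log(2k(L+1))$. If $2\chi>L$, the trivial bound $2^{kL}$ on the number of tuples suffices. Otherwise, put $s=\lfloor k\sqrt{2\chi/L}\rfloor\le k$.

Given a tuple and a set $J$ of $s$ indices, let $u_j=\max_{i\in J}t_{ij}$, with $u_j=0$ if $J$ is empty. Call $(i,j)$ *exceptional* if $t_{ij}>u_j$. For fixed $j$, a uniformly random $J$ and a uniformly random $i\notin J$, this has probability at most $1/(s+1)$ by symmetry. So some $J$ leaves at most $k^2/(s+1)$ exceptional pairs. Label the tuple by:

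- this set $J$ and, for each $j$, the number $u_j$ and an index attaining it (at most $2^{k\chi}$ possibilities);
- the witnesses $w_i$ for $i\in J$ (at most $2^{sL}$ possibilities);
- the list of exceptional triples $(i,j,t_{ij})$, padded with $(1,1,0)$ to length $\lfloor k^2/(s+1)\rfloor$ (at most $2^{2\chi k^2/(s+1)}$ possibilities).

The label determines $t'_{ij}=\max\{t_{ij},u_j\}$. By (a), it also determines the first $u_j$ bits of block $j$. Applying (a) to the exceptional pairs, we see that the tuples with a given label form a regular class. The logarithm of the number of labels is at most

$$k\chi+2k\sqrt{2\chi L}\le4k\sqrt{\chi L}.\qquad\square$$

Taking the chains of half-spaces $\{x:x_j\le a\}$ gives the result on orthants.

**Corollary 1** *Fix $k$ and $\alpha\in(0,1]$, and let $N\le m^\alpha$. Any $m$ points of $\{1,\dots,N\}^k$ have $O\big(m^{k\alpha/(1+\alpha)}\log^{k(k-1)}m\big)$ maximal empty orthants $\{x:x\le a\}$ with apex $a$ in the grid.*

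The exponent is optimal when $\alpha=1/q$ and $q+1$ divides $k$. To see this, split the coordinates into groups of $q+1$, and choose a sum $s$ attained by $\Theta(N^q)$ vectors of $\{1,\dots,N\}^{q+1}$. For each group, take all points whose coordinates sum to $s+1$ in the group and equal 1 elsewhere. This gives $O(N^q)$ points. Each of the $\Theta(N^{qk/(q+1)})$ apexes with all group sums equal to $s$ is maximal empty.

## 3 The set covering machine

Let $(\mathcal X,d)$ be a metric space, and let $S$ consist of $m$ independent examples from a distribution $D$ on $\mathcal X\times\{0,1\}$. A vector $\mathbf i$ of $k$ increasing indices selects the *centers* from $S$. We rename them $(x_1,y_1),\dots,(x_k,y_k)$.

Ball $j$, with radius $\rho$, *accepts* $x$ if $y_j=1$ and $d(x,x_j)\le\rho$, or if $y_j=0$ and $d(x,x_j)>\rho$. A conjunction outputs 1 on the inputs that all its balls accept. Disjunctions are handled by exchanging the labels.

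Fix a scale $R_0>0$ in advance. Following Laviolette et al. (2010), a radius has *length* $l$ if it belongs to

$$\Lambda_l\overset{\text{def}}{=}\big\{(2a-1)2^{-l-1}R_0:\ a=1,\dots,2^l\big\}.$$

Let $\Gamma_j^l$ be the chain of regions accepted by ball $j$ with a radius in $\Lambda_l$. We also allow any radius to be given the length $\infty$. The chain $\Gamma_j^\infty$ consists of the preimages, under $x\mapsto(2y_j-1)d(x,x_j)$, of all open or closed lower half-lines, including $\emptyset$ and $\mathbb R$. It contains every $\Gamma_j^l$ and is also closed under intersections.

To cover majority votes as well as conjunctions, we let the two classes use different radii.

**Definition 1** An *error region* with centers $\mathbf i$ and lengths $\mathbf l$ is a set

$$F(\mathbf A,\mathbf B)=\Big\{(x,1):x\notin\bigcap_jA_j\Big\}\cup\Big\{(x,0):x\in\bigcap_jB_j\Big\},$$

where $A_j\in\Gamma_j^\infty$ and $B_j\in\Gamma_j^{l_j}$.

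The errors of a conjunction form the region with $\mathbf A=\mathbf B$. For a set $F$ of examples, $R(F)$ is its probability under $D$, and $R_S(F)$ is the fraction of the $m-k$ non-center examples that lie in it. We use the one-sided divergence

$$\mathrm{kl}(q\|r)\overset{\text{def}}{=}q\ln\frac qr+(1-q)\ln\frac{1-q}{1-r}\quad\text{for }q<r,$$

with $\mathrm{kl}(q\|r)=0$ for $q\ge r$. It is nonincreasing in $q$ and nondecreasing in $r$. We recall that $\mathrm{kl}(0\|r)\ge r$, and that

$$\mathrm{kl}(q\|r)\ge\frac{(r-q)^2}{2r}\quad\text{for }q<r.\tag{3}$$

## 4 From the generic bound to risk bounds

### 4.1 Radii coded by message strings

**Theorem 2** *There is an absolute constant $C$ such that, for any $D$, any $m\ge4$ and any $\delta\in(0,1]$, the following holds with probability at least $1-\delta$. For all $1\le k\le m/2$, all $\mathbf i$ and $\mathbf l$, and all $e\in\{0,\dots,m-k\}$, every error region $F$ with centers $\mathbf i$ and lengths $\mathbf l$ that contains at most $e$ non-center examples satisfies*

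$$\mathrm{kl}\Big(\frac e{m-k}\,\Big\|\,\min\{R(F),\tfrac12\}\Big)\le\frac{\ln2}{m-k}\Big[\log\binom mk+\sum_{j=1}^kc\Big(l_j,\log\frac m{e+1}\Big)+\mathcal E\Big],\tag{4}$$

*where $\mathcal E=\Delta(k,\log m)+Ck\log(k\log m)+C\log(1/\delta)$.*

For fixed $k$ and $\delta$, the remainder $\mathcal E$ is $O(\log\log m)$. For fixed $\delta$, it is of lower order than $\log\binom mk$ whenever $k=m^{o(1)}$.

The proof places each error region in a container of comparable probability, counts the containers with Theorem 1, and shows that the choice within a container costs almost nothing. The use of an auxiliary sample follows Haussler and Welzl (1987) and Clarkson and Shor (1989). Related approximations by containers and brackets are studied by Dutta et al. (2022). In the next two lemmas, the centers are fixed and the lengths are arbitrary.

**Lemma 2** *For any set $Q$ of examples and any integer $N\ge1$, there is a family of at most $(N+1)^{2k}$ sets such that every error region $F\subseteq Q$ contains a member $F'$ with $R(F\setminus F')\le2kR(Q)/N$.*

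*Proof* We may assume $R(Q)>0$. Let $\nu(B)=R(Q\cap(B\times\{0,1\}))$, and divide each $\Gamma_j^\infty$ into at most $N+1$ classes according to $\lceil N\nu(B)/R(Q)\rceil$. Replace $A_j$ by the union $A_j'$ of its class, and $B_j$ by the intersection $B_j'$ of its class.

Both are monotone limits of sequences from the class. Hence $\nu(A'_j\setminus A_j)$ and $\nu(B_j\setminus B'_j)$ are at most $R(Q)/N$. The set $F'=F(\mathbf A',\mathbf B')$ lies in $F$, and every example of $F\setminus F'$ lies in $Q$ and has its input in one of these $2k$ differences. □

Let $\mathcal F_2$ be the family obtained for $Q=\mathcal X\times\{0,1\}$ and $N=2km$. It approximates every error region from inside to within $1/m$, and $\ln|\mathcal F_2|=O(k\log m)$. The next lemma is proved in Appendix A.

**Lemma 3** *There is an absolute constant $C_1$ with the following property. Let $t\ge0$, $K\ge1$ and $\delta'\in(0,1]$, and let $Q$ be a fixed set with $R(Q)\le K2^{-t}$. With probability at least $1-\delta'$, every error region $F\subseteq Q$ with $R(F)>2^{-t-1}$ satisfies*

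$$(m-k)\,\mathrm{kl}\big(R_S(F)\,\|\min\{R(F),\tfrac12\}\big)\le\Big(1+\frac1{\log m}\Big)\ln\frac1{\delta'}+C_1k\log(kK\log m).\tag{5}$$

*Proof of Theorem 2* A length above $\log m$ can be replaced by $\infty$ without changing (4). Fix $\mathbf i$, one of the remaining length vectors $\mathbf l$, and an integer $t\in[0,\log m]$. Condition on the centers.

Draw an auxiliary sample $T$ of $\lfloor2^{t-1}\rfloor$ examples from $D$, independently of $S$. Let $A_j^T$ be the smallest member of $\Gamma_j^\infty$ containing the positive inputs of $T$. The *containers* are the regions $F(\mathbf A^T,\mathbf B)$, where $\mathbf B\in\prod_j\Gamma_j^{l_j}$ is maximal empty for the negative inputs of $T$. They have three properties.

1. By Theorem 1 with $L=t$, there are at most $\Phi=2^{\sum_jc(l_j,t)+\Delta(k,\log m)}$ containers.
2. Every region $F(\mathbf A,\mathbf B)$ of lengths $\mathbf l$ that $T$ misses lies in a container. Indeed, $A_j^T\subseteq A_j$, and $\mathbf B$ is empty and can be enlarged to a maximal empty tuple.
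3. With probability at least $3/4$, every container has probability at most $K2^{-t}$, where $K=1+2\ln(4|\mathcal F_2|)=O(k\log m)$.

Property 3 is trivial for $t=0$. For $t\ge1$, a union bound shows that, with probability at least $3/4$, $T$ meets every member of $\mathcal F_2$ of probability above $2^{1-t}\ln(4|\mathcal F_2|)$. Since $T$ misses each container, and $1/m\le2^{-t}$, the property follows.

Call a region *bad* if it has lengths $\mathbf l$, satisfies $2^{-t-1}<R(F)\le2^{-t}$, and violates (5). Suppose that $S$ has a bad region. Then $T$ misses this region with probability at least $1/2$. So, with probability at least $1/4$, the region lies in a container of probability at most $K2^{-t}$.

On the other hand, for each fixed $T$, Lemma 3 shows that some such container includes a bad region with probability at most $\Phi\delta'$ over $S$. By Fubini's theorem, a bad region exists with probability at most $4\Phi\delta'$. We choose

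$$\delta'=\frac{\delta}{4\Phi\,2^k\binom mk(\log m+2)^{k+1}}.$$

A union bound over $k$, $\mathbf i$, $\mathbf l$ and $t$ then excludes all bad regions with probability at least $1-\delta$. Since $\log(\delta/\delta')=O(k\log m)$, the right side of (5) is at most

$$\ln2\Big[\log\binom mk+\sum_jc(l_j,t)+\Delta(k,\log m)\Big]+O\Big(k\log(k\log m)+\log\frac1\delta\Big).$$

Now take $F$ and $e$ as in the theorem. If $R(F)\le e/(m-k)$, the left side of (4) is zero. If $R(F)<1/m$, it is at most $2/m$, which $\mathcal E$ absorbs. Otherwise $2^{-t-1}<R(F)\le2^{-t}$ for some integer $t\in[0,\log m]$, and

$$2^t\le\min\{m,m/e\}\le\frac{2m}{e+1}.$$

Hence $c(l_j,t)\le c\big(l_j,\log\frac m{e+1}\big)+1$. Since $R_S(F)\le e/(m-k)$, inequality (4) follows. □

### 4.2 Radii given by margin intervals

Suppose that ball $j$ comes with an interval $[a_j,b_j]\subseteq[0,R_0]$ of width $\gamma_j>0$. Let $\xi_j(x)$ be the probability that the ball accepts $x$ when its radius is uniform on this interval. The Gibbs classifier of Laviolette et al. outputs 1 with probability $\prod_j\xi_j(x)$. Their Bayes classifier outputs 1 when this product exceeds $1/2$.

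**Corollary 2** *On the event of Theorem 2, the following holds for all centers and intervals. Let $e$ count the non-center examples on which the Gibbs classifier errs with positive probability. Then (4) holds with $l_j=\lfloor\log(R_0/\gamma_j)\rfloor+2$ and with $R(F)$ replaced by the risk of the Bayes classifier. It also holds for the conjunction with radii $(a_j+b_j)/2$.*

*Proof* The spacing of $\Lambda_{l_j}$ is less than $\gamma_j/2$. So $\Lambda_{l_j}$ has a point in the open half of $[a_j,b_j]$ on which the ball accepts more inputs. Let $B_j$ be the region accepted with that radius, and let $A_j=\{\xi_j=1\}\in\Gamma_j^\infty$. Then

$$\{\xi_j>1/2\}\subseteq B_j\subseteq\{\xi_j>0\}.$$

Both classifiers output 1 on $\bigcap_jA_j$ and 0 outside $\bigcap_jB_j$, so their errors lie in $F(\mathbf A,\mathbf B)$. The Gibbs classifier errs with positive probability on every example of this region. The region therefore contains at most $e$ non-center examples. □

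The usual factor 2 between the Gibbs and Bayes risks does not appear. In exchange, $e$ counts in full the examples that the Gibbs empirical risk counts fractionally.

## 5 A matching lower bound

We now show that the centers and the radii can attain their prices simultaneously.

**Theorem 3** *Fix $k$, $\lambda\in(0,1]$ and $\varepsilon\in(0,1)$. Partition $\{1,\dots,k\}$ into groups $g$, and fix $\alpha_g\in(0,1]$ for each group. Let $R_0=2$ and*

$$\beta_g=\min\{\lambda,(|g|-1)\alpha_g\},\qquad\beta=k+\sum_g\beta_g.$$

*For each large $m$, there is a distribution with inputs on a Euclidean unit sphere such that, with probability tending to 1, some conjunction $h$ of $k$ data-dependent balls has the following properties.*

1. *The radii of group $g$ have length $\lfloor\alpha_g\log m\rfloor$. Increasing them by up to $m^{-\alpha_g}$ does not change $h$ on the support.*
2. *The risk $R(h)$ tends to 0. The number $e$ of training errors is $0$ if $\lambda=1$ and $\Theta(m^{1-\lambda})$ otherwise.*
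3. $(m-k)\,\mathrm{kl}\big(\frac e{m-k}\|R(h)\big)\ge(1-\varepsilon-o(1))\,\beta\ln m.$

*Proof* We build several *families* of points, so that a conjunction can err on exactly one freely chosen point of each family. Let $p=\lceil1/\lambda\rceil$. A family of *exponent* $b\le\lambda$ has $M(b)=\lfloor m^b/\ln^3m\rfloor$ points.

*Positive points.* Take orthonormal vectors $\mathbf o$, $\mathbf u_j$ and $\mathbf v_{j,a,s}$, for $j\le k$, $a\le p$ and $s\le M(1/p)$. The positive points are:

- the point $\mathbf o$;
- for each $(j,a)$, the family $\{-\mathbf v_{j,a,s}\}_s$, of exponent $1/p$;
- for each $j$ and each $(s_1,\dots,s_p)$, the *candidate center* $(\mathbf u_j+\sum_a\mathbf v_{j,a,s_a})/\sqrt{p+1}$ for ball $j$.

A candidate is at squared distance $2+2/\sqrt{p+1}$ from its $p$ points $-\mathbf v_{j,a,s_a}$, and at squared distance at most 2 from all other positive points. We take radii in the interval

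$$I=\big\{\rho>0:\ 2<\rho^2\le2+1/\sqrt{k(p+1)}\big\}.$$

Among the positive points, a ball then rejects exactly those $p$ points. This remains true if its radius grows by $o(1)$.

*Negative points.* Let $|g|\ge2$. The set $I\cap\Lambda_{\lfloor\alpha_g\log m\rfloor}$ has $N=\Theta(m^{\alpha_g})$ equally spaced elements, with spacing at least $2m^{-\alpha_g}$. At least $N^{|g|-1}/|g|$ vectors $\boldsymbol\rho=(\rho_j)_{j\in g}$ with entries in this set have the same sum. Select $M(\beta_g)$ of them, and form the family of negative points

$$\mathbf x_{\boldsymbol\rho}=\sqrt{p+1}\sum_{j\in g}(1-\rho_j^2/2)\,\mathbf u_j+\tau_{\boldsymbol\rho}\,\mathbf o.$$

The first term has norm at most $1/2$, and $\tau_{\boldsymbol\rho}$ is chosen to make the total norm 1.

The distance from $\mathbf x_{\boldsymbol\rho}$ to any candidate for ball $j$ is $\rho_j$ if $j\in g$, and $\sqrt2$ otherwise. Suppose that group $g$ uses a selected vector $\boldsymbol\rho$ as its radii. The conjunction then accepts $\mathbf x_{\boldsymbol\rho'}$ if and only if $\boldsymbol\rho'\le\boldsymbol\rho$ coordinatewise. As the sums are equal, this means $\boldsymbol\rho'=\boldsymbol\rho$. Increasing the radii by $m^{-\alpha_g}$ changes nothing. A singleton group uses any radius in $I$ of the required length.

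Thus any choice of one point per family is the exact error set of a conjunction with property 1.

*Probabilities.* Put

$$(\mu,\theta)=\begin{cases}\big((1-\varepsilon)\ln m,\ 0\big)&\text{if }\lambda=1,\\[2pt]\big(m^{1-\lambda},\ 1-\sqrt{2(1-\varepsilon)m^{\lambda-1}\ln m}\,\big)&\text{if }\lambda<1.\end{cases}$$

Give probability $2\ln m/m$ to each candidate, and $b\mu/m$ to each point of a family of exponent $b$. The total is $O(1/\ln^2m)$, and $\mathbf o$ receives the rest. All candidates appear in $S$ with probability at least $1-k/m$.

Call a point of a family of exponent $b$ *light* if it appears at most $\theta b\mu$ times in $S$. This has probability $m^{-(1-\varepsilon)b+o(1)}$. For $\lambda=1$, the probability is simply $(1-b\mu/m)^m$. For $\lambda<1$, we use the de Moivre–Laplace theorem (Bollobás 2001, Chap. 1): a binomial variable with standard deviation $s\to\infty$ falls at least $zs$ below its mean with probability $\exp(-(1+o(1))z^2/2)$, provided $z\to\infty$ and $z=o(s^{1/3})$. Here $z^2\sim2(1-\varepsilon)b\ln m$.

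The expected number of light points in the family is therefore $m^{\varepsilon b+o(1)}$. Given that one point appears $a$ times, the count of another is binomial with $m-a$ trials. So the events of being light are pairwise negatively correlated, and the variance of the number of light points is at most its mean. By Chebyshev's inequality, every family has a light point with probability tending to 1.

Let $h$ err on one light point of each family. The exponents add up to $\beta$, so

$$R(h)=\beta\mu/m,\qquad e\le\theta\beta\mu.$$

For $\lambda<1$, Chernoff's bound shows that, with probability tending to 1, every point of every family appears at least half its expected number of times. This gives property 2. Property 3 follows from $\mathrm{kl}(0\|r)\ge r$ if $\lambda=1$. Otherwise it follows from (3), which gives the lower bound $(1-o(1))\beta\mu(1-\theta)^2/2$. □

## 6 Analysis and discussion

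### 6.1 Risk bounds

For the conjunction of Theorem 3, Theorem 2 bounds the left side of property 3 by

$$\Big(k+\sum_g|g|\,c(\alpha_g,\lambda)+o(1)\Big)\ln m.$$

If $(|g|-1)\alpha_g=\lambda$, or if $|g|=2$ and $\alpha_g\ge\lambda$, then $|g|\,c(\alpha_g,\lambda)=\lambda=\beta_g$. *The two theorems then have the same leading constant.* This covers every polynomial error level $m^{-\lambda}$, and different groups may have different margins.

For an intermediate ratio $a=\alpha/\lambda\in[1/(q+1),1/q]$, groups of size $q+1$ or $q+2$ give a price per radius of

$$\lambda\max\Big\{\frac{qa}{q+1},\ \frac1{q+2}\Big\},$$

against the upper bound $\lambda a/(1+a)$. On this interval the slope of $a/(1+a)$ lies between $0$ and $q/(q+1)$. The gap is thus largest where the two terms of the maximum agree, and there it equals

$$\frac{\lambda}{(q+2)(q^2+3q+1)}\le\frac\lambda{15}.$$

**Table 1** Leading price of one ball (center and radius) with no training errors, in units of $\ln m/m$. The first three rows are from Laviolette et al. (2010)

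| Bound | Margin $m^{-1/3}$ | Margin $m^{-1/2}$ | Margin $m^{-1}$ |
|---|---|---|---|
| Distinct border points (their Corollary 2) | 2 | 2 | 2 |
| Dyadic code (their Corollary 3) | 4/3 | 3/2 | 2 |
| Bayes classifier (their Corollary 4) | 8/3 | 3 | 4 |
| Theorem 2 and Corollary 2 (optimal) | **5/4** | **4/3** | **3/2** |

The count behind the last column also follows from the classical bound on maximal empty orthants. The other two columns need Theorem 1.

The correction can reverse a comparison between classifiers. The dyadic code charges $13.5$ units for nine balls with margins $m^{-1/2}$, and $13$ units for thirteen balls with constant margins. The true worst-case values are $12$ and $13$. The latter is attained with singleton groups, for which all of $I$ is a margin interval.

### 6.2 Learning by bound minimization

Theorem 3 concerns bounds that, like those of Laviolette et al., apply to all conjunctions and depend on their size, margins and errors. A particular way of choosing the radii can do better.

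Call a conjunction with finite lengths *tight* if it makes no errors on the non-center examples, and each of its regions is the smallest member of $\Gamma_j^{l_j}$ that contains the positive ones. The usual reasoning for stable compression (Bousquet et al. 2020), in the sampling form of Clarkson and Shor (1989), gives the following.

**Proposition 1** *Let $m\ge4$. With probability at least $1-\delta$, every tight conjunction with $1\le k<m$ satisfies*

$$R(h)\le\frac{\ln\binom mk+k\ln(4\log m)+2\sum_j\ln(l_j+1)+\ln(1/\delta)}{(1-1/\log m)(m-k)}.$$

*Proof* Fix $\mathbf i$ and $\mathbf l$, and keep each non-center example independently with probability $\eta=1/\log m$. Let $h'$ use the smallest regions containing the kept positive examples, if such regions exist. At most $k$ examples determine the tight conjunction, if there is one. It therefore equals $h'$ with probability at least $\eta^k$.

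The probability that $h'$ has risk above $r$ and makes no error on the discarded examples is at most $(1-(1-\eta)r)^{m-k}$. So a tight conjunction of risk above $r$ exists with probability at most $\eta^{-k}\exp(-(1-\eta)r(m-k))$. We conclude by a union bound with weights $4^{-k}\binom mk^{-1}\prod_j(l_j+1)^{-2}$. □

An error-free conjunction that exactly minimizes the dyadic bound of Laviolette et al. is tight. Otherwise, some radius could be moved to its stricter neighbor in $\Lambda_{l_j}$ without error. The midpoint of the two would then be an error-free radius with a shorter code. For such a minimizer, the code lengths therefore need only be charged logarithmically.

## 7 Conclusion and future work

In a uniform risk bound for the SCM, a radius need only be charged the parallel sum of the price of a border point and the price of a margin string. This charge is exact when the first price is an integer multiple of the second. The counting theorem behind it holds for arbitrary chains, and so also applies to other threshold features, such as decision stumps.

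Two questions remain. The exact price at intermediate ratios is determined here only to within one fifteenth of a border point. Also, the improvement is asymptotic: we have not optimized the remainder $\mathcal E$, and we do not claim smaller numerical bounds on samples of a few hundred examples.

## Appendix A: Proof of Lemma 3

Let $n=m-k$ and $\sigma=1/(8\log m)$. Let $\mathcal F_1$ be the family given by Lemma 2 for $Q$ and $N=\lceil4kK/\sigma^2\rceil$. Its accuracy is at least $\sigma^22^{-t-1}$, and $\ln|\mathcal F_1|=O(k\log(kK\log m))$. Put

$$c_1=\frac1n\ln\frac{2|\mathcal F_1|}{\delta'},\qquad c_2=c_1+\frac{\ln|\mathcal F_2|}n.$$

For a fixed set $G$, Chernoff's bound gives $\Pr\{\mathrm{kl}(R_S(G)\|R(G))>u\}\le\exp(-nu)$. So, with probability at least $1-\delta'$, this divergence is at most $c_1$ for all $F_1\in\mathcal F_1$, and at most $c_2$ for all differences $F_2\setminus F_1$ with $F_2\in\mathcal F_2$. We work on this event.

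Take $F$ as in the lemma. Write

$$r=\min\{R(F),\tfrac12\}\ge2^{-t-1},\qquad q=R_S(F),\qquad\kappa=\mathrm{kl}(q\|r).$$

We may assume $q<r$. Let $F_1,F_2\subseteq F$ be the approximations from the two families, and let $G=F_2\setminus F_1$. Put

$$q_1=R_S(F_1),\quad q_2=R_S(G),\quad r_1=\min\{r,R(F_1)\},\quad r_2=r-r_1.$$

Then $q\ge q_1+q_2$. Both $r_2$ and $R(G)$ are at most $R(F\setminus F_1)\le\sigma^2r$. Moreover, $r_2\le R(G)+1/m$. Applying (3) to $G$ gives

$$r_2-q_2\le\sigma\sqrt{2rc_2}+1/m.\tag{6}$$

For $b\le1/2$, and with the convention $0\ln0=0$, we have the variational formula

$$\mathrm{kl}(a\|b)=\max_{0\le x\le1}\big[a\ln(1-x)-\ln(1-bx)\big].$$

For $(a,b)=(q,r)$, the maximum is attained at $x=(r-q)/(r(1-q))$. Since $q<1/2$, inequality (3) gives $rx^2\le8\kappa$. Using $\ln(1+u)\le u$ twice, and then $rx\le1/2$, we obtain

$$\begin{aligned}
\kappa&\le\big[q_1\ln(1-x)-\ln(1-r_1x)\big]-q_2x+\frac{r_2x}{1-rx}\\
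&\le c_1+x(r_2-q_2)+2r_2rx^2.
\end{aligned}$$

By (6), the middle term is at most

$$4\sigma\sqrt{c_2\kappa}+1/m\le2\sigma(c_2+\kappa)+1/m.$$

Since $2r_2\le\sigma^2$, the last term is at most $8\sigma^2\kappa\le\sigma\kappa$. Therefore

$$(1-3\sigma)\,n\kappa\le(1+2\sigma)\ln\frac{2|\mathcal F_1|}{\delta'}+2\sigma\ln|\mathcal F_2|+1.$$

Finally, $(1+2\sigma)/(1-3\sigma)\le1+8\sigma=1+1/\log m$ and $\sigma\ln|\mathcal F_2|=O(k)$. This gives (5). □
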